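# City-Block Qualia Spaces

Claude

*Autonomous unpublished manuscript*

How many stimuli remove the invisible offset

Research paper | January 2027

## Abstract

Triplet choices under an exponential response rule reveal dissimilarities only up to an additive constant. In Euclidean space of dimension $r$, any $r+2$ stimuli remove that constant. This paper treats the city-block metric, the standard model for separable attributes. It assumes exact choice probabilities, known temperature and a connected comparison design.

Choosing the smallest constant that permits a city-block embedding recovers the distances of every $n$-point, $r$-dimensional configuration if and only if $n>2^{2^{r-1}}$. If competing configurations are also capped at dimension $r$, the largest ambiguous stimulus set has between $(\log r)^{(1-o(1))r}$ and $2(2r)!$ members. Its size is $r^{\Theta(r)}$ when the offset need only be constant to relative accuracy $r^{-A}$, for fixed $A>0$.

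Random stimuli behave much better. Suppose that $n\ge r^{20}$ stimuli are drawn independently from a product of atomless distributions. With probability tending to one, the cap then identifies the constant, the axes and every coordinate, up to translation, permutation and reflection of axes.

The worst-case construction also gives $r^{(1/2-o(1))r}$ points with pairwise odd city-block distances, which is optimal up to the constant in the exponent.

**Keywords:** additive constant; city-block metric; triplet choices; identifiability; cut cone; odd distances

## The claim at stake

**In city-block geometry, a dimension cap needs more than exponentially many stimuli to identify distances in the worst case. For polynomially many stimuli with independent continuous attributes, it identifies the attributes themselves with high probability.** Both statements concern exact response probabilities under the declared model.

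## Prologue: A mind that keeps its attributes apart

Ask someone to compare rectangles that vary in size and tilt. They may notice each difference separately and add the two. Their map of the rectangles then has preferred directions, and distance is counted along those directions as it is in a street grid.

Such a map would be worth recovering. A Euclidean map can be rotated freely, so its distances never say which directions the person attends to. A city-block map might.

Choices, however, do not report distances. Adding the same amount to every distance leaves every choice probability unchanged. *Qualia-Space Models* [1] removes this freedom from Euclidean maps by limiting their dimension, and observes that the axes remain unidentified. This paper asks what the same limit achieves when the axes have meaning.

### What this paper claims

**Established.** Connected triplet designs determine pair weights up to one offset [1]. The Euclidean offset can be recovered from an eigenvalue [1,5,7].

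**Proved here.** Theorem 1 gives the exact worst-case threshold for the smallest-constant rule. Theorem 2 bounds the worst-case threshold for identification under a cap. Proposition 4 bounds the size of the remaining ambiguity. Theorem 3 identifies whole configurations drawn from atomless product distributions with $r\le n^{1/20}$.

**Left open.** For exactly constant offsets, Theorem 2 leaves a gap between $r\log\log r$ and $r\log r$ in the exponent. The exponent $1/20$ has not been optimized.

**Not claimed.** There is no efficient algorithm for Theorem 3, no finite-response version of it, and no evidence here that any person follows the model.

## Earlier work and the closest results

Torgerson posed the additive constant problem in his original paper on scaling [2]. Lingoes treated the Euclidean case for squared distances [5], and Cailliez treated unsquared distances [6]. Jain, Jamieson and Nowak recovered the constant from low rank in a triplet model [7]. The identification theorem of [1] belongs to this line.

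These arguments exploit a singular Gram matrix. That tool is unavailable for the metric that Attneave [3] and Shepard [4] associate with separable attributes. Even for distinct points on one axis, double centering the unsquared distances gives a matrix of full centered rank. I know of no earlier determination of the thresholds studied here.

If one configuration collapses to a point, the question becomes Kusner's problem on equilateral sets. Alon and Pudlák proved that such sets have $O(r\log r)$ points [8]. Allowing both configurations to vary changes the answer from nearly linear to superexponential.

Golovanov, Kupavskii and Sagdeev studied sets with pairwise odd city-block distances, obtaining an exponential lower bound and a factorial-type upper bound [9]. Proposition 2 is a packing version of their parity idea. All earlier lower bounds known to me are exponential.

Several tools are borrowed. The upper bound in Theorem 1 is de Bruijn's monotone-subsequence bound [10]. The triangular use of Walsh functions resembles Lindström's coin-weighing constructions [11], and prescribed voting margins come from McGarvey [12]. Proposition 4 adapts the approximation method of [8]. Proposition 5 includes a weak, biased form of Odlyzko's theorem on spans of sign vectors [13].

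# Observations and quantities

**Orientation**

The response model enters once, to turn a question about choices into a question about distances.

| Symbol | Meaning |
|---|---|
| $x=(x_1,\dots,x_n)$ | A labeled configuration in $\mathbb R^r$; repeated points are allowed. |
| $d_x(i,j)$ | The city-block distance $\lVert x_i-x_j\rVert_1$. |
| $E$ | The dissimilarity equal to $1$ on every pair of distinct labels. |
| $\delta_S$ | The cut of $S$: it equals $1$ on pairs separated by $S$, and $0$ otherwise. |
| $\mathrm{CUT}_n$ | The cone of nonnegative combinations of cuts. |

From a triple, a participant selects the pair $\{i,j\}$ with probability proportional to $\exp(-d_x(i,j)/\tau)$, where $\tau>0$ is known. Join two pairs when they occur in a common observed triple, and assume that this graph on all pairs is connected.

Log odds give differences of distances along each edge, and a common constant cancels from each probability. Thus $x$ and $y$ predict the same choices exactly when

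$$d_y=d_x+cE\qquad\text{for some }c\in\mathbb R$$

[1, Proposition 6]. An unknown temperature adds only a common rescaling.

Each gap between consecutive coordinate values on an axis defines a *threshold cut*. The distance $d_x$ is the sum of these cuts, weighted by gap length. Conversely, each weighted cut can be realized on its own axis. Hence $\mathrm{CUT}_n$ consists of the city-block distances of all dimensions [14].

# When the smallest constant is the right one

**Orientation**

The Euclidean procedure lowers all dissimilarities together until any further decrease would prevent an embedding. It succeeds once $n\ge r+2$. This section finds the corresponding city-block number.

Given $d\in\mathrm{CUT}_n$ up to an offset, the *smallest-constant rule* returns $d+cE$ for the least $c$ such that $d+cE\in\mathrm{CUT}_n$.

**Proposition 1** (Boundary criterion). *The rule returns $d$ if and only if $d$ lies on the boundary of $\mathrm{CUT}_n$.*

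*Proof.* The vector $\delta_{\{i\}}+\delta_{\{j\}}-\delta_{\{i,j\}}$ is twice the indicator of the pair $\{i,j\}$, so cuts span all dissimilarities. Since $E$ is twice the average of all cuts, it is interior. If $d-cE$ belongs to the cone for some $c>0$, then $d$ is therefore interior. Conversely, an interior point permits such a decrease. □

**Theorem 1** (Exact threshold for the smallest-constant rule). *Let $n\ge2$ and $r\ge1$. The rule returns $d_x$ for every $n$-point configuration in $\mathbb R^r$ if and only if*

$$n>2^{2^{r-1}}.$$

*Proof.* Sort the points by their first coordinate. Color each pair $i<j$ by the signs of the other coordinates of $x_j-x_i$, counting zero as positive. There are $2^{r-1}$ colors. Assign to $j$ the set of colors of pairs $i<j$.

If $n>2^{2^{r-1}}$, two labels $j<l$ receive the same set. The color of $jl$ then also occurs on some pair $ij$ with $i<j$. All coordinates are monotone along $i,j,l$, so

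$$d_x(i,l)=d_x(i,j)+d_x(j,l).$$

Subtracting any positive constant violates the triangle inequality. The rule returns $d_x$.

For the converse, put $m=2^{r-1}$. Choose $v_1,\dots,v_m\in\{\pm1\}^r$, no two equal or opposite, and define

$$x_a=\sum_{\ell=1}^m2^{-\ell}a_\ell v_\ell,\qquad a\in\{\pm1\}^m.$$

We show that $d_x$ is interior. A possible decrease restricts to subsets, so this covers every $n\le2^m$.

Let $Q$ be a linear functional that is nonnegative on the cone and vanishes at $d_x$. It suffices to prove $Q=0$. Write $Q(S)$ for $Q(\delta_S)$. For disjoint sets, write $Q(A,B)$ for the sum of the coefficients of pairs joining $A$ to $B$. Every threshold cut of $x$ has positive weight in $d_x$, so $Q$ vanishes on each of them.

A *block of depth $\ell$* consists of the words with prescribed first $\ell$ digits. Every axis orders words lexicographically, with directions given by the $v_\ell$, so blocks are intervals on every axis. We prove by induction that $Q$ vanishes on all unions of blocks of depth $\ell$. Depth zero is trivial.

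Assume the assertion at depth $\ell-1$. Distinct blocks of that depth satisfy

$$2Q(A,B)=Q(A)+Q(B)-Q(A\cup B)=0.$$

Fix $B$, split it into $B^+$ and $B^-$ by digit $\ell$, and put

$$\alpha=Q(B^+,B^-),\qquad \beta_A=Q(A,B^+)=-Q(A,B^-)\quad(A\ne B).$$

Consider a cut that separates $B^+$ from $B^-$ and splits no other block. Set $u_A=1$ when $A$ accompanies $B^-$, and $u_A=-1$ otherwise. The cut has value $\alpha+\sum_Au_A\beta_A$. All choices of signs are allowed, so $\alpha\ge\sum_A|\beta_A|$.

On each axis $k$, the threshold between $B^+$ and $B^-$ is such a cut, and its value is zero. Its signs $u_A^k$ must therefore satisfy

$$\alpha=\sum_A|\beta_A|,\qquad u_A^k\beta_A=-|\beta_A|\quad\text{for every }A.$$

Suppose that $A$ first differs from $B$ at position $h<\ell$, where its digit is $a_h$. Then $u_A^k=-a_hv_{hk}v_{\ell k}$. Because $v_h\ne\pm v_\ell$, this takes both signs as $k$ varies. Hence every $\beta_A$ is zero, and so is $\alpha$. In particular, $Q(B^+)=Q(B^-)=0$.

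Thus $Q(C)=0$ for every block $C$ of depth $\ell$. The average of $Q$ over all unions of these blocks is $\frac14\sum_CQ(C)=0$. Every term in that average is nonnegative, so every term vanishes. This completes the induction. At depth $m$, the functional vanishes on all cuts and is zero. □

The rule is first guaranteed to work at 17 stimuli in three dimensions, 257 in four and 65,537 in five. The Euclidean numbers are 5, 6 and 7.

The upper bound used only the triangle inequality. The construction shows that all other valid inequalities for city-block distances, taken together, do not lower the worst-case threshold by one stimulus.

# When both geometries obey the cap

**Orientation**

The competing geometry in Theorem 1 may use additional axes. Forbidding them restores identification much sooner, for an arithmetic reason. The required number of stimuli still exceeds every exponential function of the dimension.

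For $0\le\varepsilon<1$, let $N(r,\varepsilon)$ be the largest $n$ for which two configurations in $\mathbb R^r$ satisfy

$$|d_x(i,j)-d_y(i,j)-1|\le\varepsilon\qquad(i\ne j).$$

By rescaling and exchanging $x$ and $y$, the cap identifies the distances of every configuration exactly when $n>N(r,0)$. For positive $\varepsilon$, the two geometries give choice probabilities within a factor $e^{2\varepsilon/\tau}$ of each other.

**Proposition 2** (A parity bound). *We have $N(r,\varepsilon)\le2(2r)!\,(1-\varepsilon)^{-2r}$. A set in $\mathbb R^r$ with pairwise odd integer city-block distances has at most $2\,r!$ points.*

*Proof.* Put $p=2r$ and $z_i=(x_i,y_i)$. For each pair there is a sign vector $\sigma\in\{\pm1\}^p$ with

$$\langle\sigma,z_i-z_j\rangle=d_x(i,j)-d_y(i,j).$$

Let $\Lambda$ be the lattice of integer vectors with even coordinate sum. Since $\langle\sigma,w\rangle$ is even for $w\in\Lambda$, we have $\|z_i-z_j-w\|_1\ge1-\varepsilon$.

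The open city-block balls of radius $(1-\varepsilon)/2$ about the $z_i$ therefore embed disjointly in $\mathbb R^p/\Lambda$. Each has volume $(1-\varepsilon)^p/p!$, and the quotient has volume $2$. For odd distances, use $p=r$, $z_i=x_i$ and $\varepsilon=0$. □

## Making many digits share the same axes

The construction labels stimuli by words. Only the first digit at which two words differ will contribute to $d_x-d_y$. There will be almost one digit per axis, and yet most digits can use many axes.

For a list of total orders on an alphabet, define the *margin* $s(a,a')$ as the number placing $a$ above $a'$, minus the number placing it below.

Fix positive integers $m,q$. A *level* is a pair $(\beta,T)$ with $1\le\beta\le q$ and $\varnothing\ne T\subseteq\{1,\dots,m\}$. List the levels so that $|T|$ never increases.

**Proposition 3** (Sharing axes). *For each level $\lambda=(\beta,T)$, choose a finite alphabet $A_\lambda$, a function $\phi_\lambda:A_\lambda\to\mathbb R$, and a list of $2^{m-|T|}$ orders with margin $s_\lambda$. There are configurations $x,y$ in dimension $q2^m$, indexed by $\prod_\lambda A_\lambda$, such that*

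$$d_x(i,j)-d_y(i,j)=\big(\phi_\lambda(i_\lambda)-\phi_\lambda(j_\lambda)\big)\,s_\lambda(i_\lambda,j_\lambda),\tag{1}$$

*where $\lambda$ is the first level at which $i$ and $j$ differ. The coordinates of $y$ can be even integers. Equation (1) survives every sufficiently small common perturbation of $x$ and $y$.*

*Proof.* Index the axes by $(\gamma,\omega)$, with $1\le\gamma\le q$ and $\omega\in\{\pm1\}^m$. Write $\chi_T(\omega)=\prod_{h\in T}\omega_h$. Index the given orders at level $(\beta,T)$ by sign vectors on the complement of $T$.

On axis $(\gamma,\omega)$, order words lexicographically, using the following order for the digit at level $(\beta,T)$:

- If $\gamma\ne\beta$, use a fixed reference order.
- If $\gamma=\beta$, use the order indexed by $\omega|_{T^c}$, reversed when $\chi_T(\omega)=-1$.

Let $\sigma_{ij}^{\gamma,\omega}$ be $1$ if $i$ is above $j$ on this axis, and $-1$ otherwise. Define

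$$f_i(\gamma,\omega)=\sum_{U\ne\varnothing}2^{-|U|}\phi_{(\gamma,U)}\big(i_{(\gamma,U)}\big)\chi_U(\omega).$$

Choose an even integer $L>2\|f\|_\infty$. On each axis let $y_i$ be $L$ times the rank of $i$, and put $x=y+f$. Both configurations induce the prescribed orders, also after a small common perturbation. Hence

$$d_x(i,j)-d_y(i,j)=\sum_{\gamma,\omega}\sigma_{ij}^{\gamma,\omega}\big(f_i(\gamma,\omega)-f_j(\gamma,\omega)\big).$$

Suppose that $i,j$ first differ at $(\beta,T)$. For $\gamma\ne\beta$, the sign is independent of $\omega$. Each $\chi_U$ sums to zero, so these axes contribute nothing.

For $\gamma=\beta$, the sign is $\chi_T(\omega)$ times a function of $\omega|_{T^c}$. There are three kinds of term.

- If $T\not\subseteq U$, flipping a coordinate in $T\setminus U$ shows that the term sums to zero.
- If $U\supsetneq T$, its level comes earlier, so the two digits agree.
- If $U=T$, the sum of $\sigma_{ij}^{\beta,\omega}\chi_T(\omega)$ is $2^{|T|}$ times the margin.

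This gives (1). □

**Theorem 2** (Worst-case identification under a cap). *As $r\to\infty$,*

$$(\log r)^{(1-o(1))r}\le N(r,0)\le2(2r)!.$$

*The lower bound is attained on a nonempty open set of configurations. For every fixed $A>0$,*

$$N(r,r^{-A})=r^{\Theta(r)},$$

*with implied constants depending only on $A$.*

*Proof.* Proposition 2 gives the upper bounds.

We first recall McGarvey's device. The two orders $(a,a',c_1,\dots,c_p)$ and $(c_p,\dots,c_1,a,a')$, read from the top, give margin $2$ to $(a,a')$ and zero to all other unordered pairs. An order and its reverse give zero everywhere. Thus an antisymmetric matrix $s$ with even integer entries is the margin of a list of any even length at least $\sum_{a<a'}|s(a,a')|$.

For a large budget of $\rho$ axes, take

$$m=\lfloor\log_2(\rho/\log\rho)\rfloor,\qquad q=\lfloor\rho/2^m\rfloor.\tag{2}$$

There are $(1-o(1))\rho$ levels with $|T|\le2m/3$. Each has an even number of orders available, at least $2^{m/3}$. Give these levels the alphabet $\{1,\dots,b\}$, and give the other levels a single letter. On unused axes, let $x$ and $y$ agree.

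For an exact offset, take $\rho=r$ and

$$b=\Big\lfloor\frac{m}{6\log_2m}\Big\rfloor,\qquad s(a,a')=\frac{2\,b!}{a-a'},\qquad \phi(a)=\frac{a}{2\,b!}.$$

The margins require at most $b^2b!\le m^{2b}\le2^{m/3}$ orders. The right side of (1) equals $1$ for every pair. There are $b^{(1-o(1))r}=(\log r)^{(1-o(1))r}$ words. The perturbation statement in Proposition 3 gives the open set.

For accuracy $r^{-A}$, take $t=\lceil10A\rceil+1$, $\rho=\lfloor r/t\rfloor$ and $b=\lfloor2^{m/9}\rfloor$. Then $b\ge r^{1/10}$ for large $r$. Expansion in base $b$ gives integers $0\le e_h(a,a')\le b$, symmetric in $a,a'$, with

$$0\le\frac1{|a-a'|}-\sum_{h=1}^te_h(a,a')b^{-h}<b^{-t}.$$

Apply Proposition 3 once for each $h$, with the same words and the same listing of levels, using

$$s_h(a,a')=2\operatorname{sgn}(a-a')\,e_h(a,a'),\qquad \phi_h(a)=\tfrac12ab^{-h}.$$

Each margin requires at most $b^3\le2^{m/3}$ orders. Concatenate the $t$ sets of axes. The contributions (1) add to a number within $b^{1-t}\le r^{-A}$ of $1$. The number of words is at least $r^{(1-o(1))r/(10t)}$. □

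Because the ambiguity holds on an open set, assuming general position does not remove it.

The tolerance is not responsible for the large threshold. Suppose that squared Euclidean distance matrices $\Delta,\Delta'$ of dimension $r$ differ by $1\pm\varepsilon$ off the diagonal. Then $M=\mathbf1\mathbf1^\top-\Delta+\Delta'$ has unit diagonal and rank at most $2r+2$. The inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\operatorname{tr}M^2$ gives $n\le(2r+2)(1+n\varepsilon^2)$. At $\varepsilon=1/r$ and $r\ge5$, this permits at most $4r+4$ stimuli.

## A consequence for odd distances

**Corollary 1** (Odd-distance sets). *The largest subset of $\mathbb R^r$ with pairwise odd integer city-block distances has size between $r^{(1/2-o(1))r}$ and $2\,r!$.*

*Proof.* Proposition 2 gives the upper bound. For the lower bound, use (2) with $\rho=r$. At a level with $k=m-|T|$, take the alphabet $\{0,\dots,2^k-1\}$ and $\phi(a)=a/2^k$.

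Each of the $2^k$ orders compares two letters at their lowest differing binary position $v\in\{0,\dots,k-1\}$, in a direction chosen for that order and position. Choose the directions at position $v$ to sum to $2^{k-v}$. This is possible because that number is even and at most $2^k$.

The right side of (1) becomes $\pm(a-a')/2^v$, which is odd. Since $d_y$ is even, $d_x$ is odd. The binary logarithm of the number of words is

$$q\sum_{T\ne\varnothing}(m-|T|)=qm(2^{m-1}-1)=(\tfrac12-o(1))\,r\log_2r.\qquad\square$$

## How large the invisible offset can be

An ambiguity can persist while becoming small. Let $\bar d$ be the mean of $d_x$ over distinct pairs. Put $J=I-\mathbf1\mathbf1^\top/n$ and $B=-\frac12Jd_xJ$, using unsquared distances. Let $\lambda$ be the least eigenvalue of $B$ on $\mathbf1^\perp$.

Subtracting $cE$ replaces $B$ by $B-\frac c2J$. The eigenvalue shift of [1,5] therefore returns $d_x-2\lambda E$.

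**Proposition 4** (Size of the ambiguity). *Let $n\ge3$. Every configuration in $\mathbb R^r$ satisfies*

$$0\le2\lambda\le64\,\bar d\,\frac{r\ln n}{n},$$

*and $d_x-cE\in\mathrm{CUT}_n$ implies $c\le2\lambda$. Conversely, if $2\lceil\log_2n\rceil+1\le r\le n$, two configurations in $\mathbb R^r$ satisfy $d_x-d_y=cE$ with $c>0$ and $c\ge\kappa\,\bar d\,r/(n\ln n)$, for an absolute constant $\kappa>0$.*

*Proof.* Move a median of each axis to zero. Let $S_{k,t}=\{i:x_{ik}>t\}$ for $t>0$, and $S_{k,t}=\{i:x_{ik}<t\}$ for $t<0$. The cut decomposition gives, for $v\perp\mathbf1$,

$$v^\top Bv=\sum_k\int\Big(\sum_{i\in S_{k,t}}v_i\Big)^2dt.$$

Thus $B\succeq0$ for every city-block distance, which proves $\lambda\ge0$ and $c\le2\lambda$. Since medians minimize absolute deviations,

$$\sum_k\int|S_{k,t}|\,dt=\sum_i\|x_i\|_1\le n\bar d.$$

Put $\theta=16r\ln n/n$. If $\theta>1$, the identity $\operatorname{tr}B=(n-1)\bar d/2$ suffices. Otherwise $n>17r$.

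Order the points from each of the $2r$ axis ends, and mark the initial segments of sizes $\lceil(1+\theta)^j\rceil\le n$, for $j\ge0$. At most $2r(1+2\ln n/\theta)=2r+n/4$ sets are marked. The subspace $V$ orthogonal to their indicators and to $\mathbf1$ has dimension at least $n/2$.

Each nonempty $S_{k,t}$ contains a marked set that omits at most $\theta|S_{k,t}|$ of its points. The projection of its indicator onto $V$ therefore has squared norm at most $\theta|S_{k,t}|$. Taking the trace on $V$ gives $\lambda n/2\le\theta n\bar d$, as required.

For the converse, let $p_\ell(a)\in\{1,\dots,2^{\ell-1}\}$ encode the first $\ell-1$ digits of $a\in\{\pm1\}^h$. For each $\ell\le h$, use two axes with coordinates

$$x:\ (p_\ell+a_\ell/4,\ p_\ell-a_\ell/4),\qquad y:\ (p_\ell,\ p_\ell).$$

The identity $|s+t|+|s-t|=2\max(|s|,|t|)$ shows that only the first differing digit contributes to $d_x-d_y$, and that it contributes $1$. Add an axis on which $x=1/2$ and $y=0$, so that $\|x_a\|_1=\|y_a\|_1+1/2$.

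Copies placed on disjoint sets of axes now have offset $1$ across copies as well. Take $q=\lfloor r/(2\lceil\log_2n\rceil+1)\rfloor$ copies with $h=\lceil\log_2(n/q)\rceil$, and keep $n$ points. The diameter of $x$ is at most $2^{h+2}\le8n/q=O(n\ln n/r)$. □

In the stated range, the largest invisible offset is thus of order $r/n$ times the mean distance, up to factors of $\log n$.

# When typical stimuli identify the axes

**Orientation**

The difficult examples coordinate the orders on different axes very carefully. Independent attributes prevent this. The proof selects a small core of stimuli and uses the others to test it. These tests fix first the orders on the core, then its spacings, and finally the positions of all stimuli.

Let $x_1,\dots,x_n$ be independent with law $\mu=\mu_1\times\cdots\times\mu_r$, where each $\mu_k$ is atomless and $r\le n^{1/20}$. All asymptotic estimates below are uniform in $r$ and $\mu$. Put

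$$m=\lfloor n^{1/4}\rfloor,\qquad \eta=\frac1{8r},\qquad g=\frac1{rm^2\ln n},\qquad D=rm+1.$$

A value on axis $k$ is *central* if each side of it has $\mu_k$-probability at least $\eta$. The remaining values form two *tails*. A random point is central on every axis with probability at least $3/4$.

The *core* is $Z=\{1,\dots,m\}$. Its coordinates determine $m-1$ bounded open gaps on each axis. A *cell* is a product of gaps. Its $m\times r$ sign matrix is

$$S_C(i,k)=\operatorname{sgn}(z_k-x_{ik}),\qquad z\in C.$$

Call $C$ *regular* if $S_C$ has rank $r$ after deletion of any row, and the only $\pm1$ vectors in its column space are its columns and their negatives.

A *$k$-line* consists of the $m-1$ cells obtained by fixing the gaps on all axes except $k$. Its *weight* is the product of the probabilities of those fixed gaps.

**Proposition 5** (A well-spread core). *With probability $1-o(1)$, the following hold.*

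1. *Nonempty proper initial or final segments of the core on different axes have symmetric difference of size at least two.*
2. *Every gap has probability at least $g$.*
3. *For each $k$, the $k$-lines consisting entirely of regular cells have total weight at least $1/2$.*
4. *Every set $\{z:\|z-a\|_1\ne\|z-b\|_1\}$ of probability at least $\eta$ contains more than $2r$ core points.*

*Proof.* For item 1, the axes give independent uniform permutations. A violation makes one segment contain the other, with sizes differing by at most one. Its probability is at most

$$4r^2\left(\sum_{t=1}^{m-1}\binom mt^{-1}+\sum_{t=1}^{m-2}(t+1)\binom mt^{-1}\right)=O(r^2/m).$$

For item 2, transform each marginal to a uniform variable. A union bound over pairs gives failure probability at most $rm^2g=1/\ln n$.

For item 3, fix $k$ and central values $z_l$ for $l\ne k$. Condition on the core's $k$th coordinates and choose a gap on that axis. Outside column $k$, the resulting sign matrix has independent entries, each taking either sign with probability at least $\eta$. It can fail to describe a regular cell in three ways.

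First, a column may be constant. This has probability at most $2r(1-\eta)^m$.

Second, all rows but one may lie in a proper subspace. At most $2^{r^2}$ proper subspaces are spanned by sign vectors. For a fixed nonzero normal vector, each row fails to be orthogonal to it with probability at least $\eta$. The total probability is at most $m2^{r^2}(1-\eta)^{m-1}$.

Third, the rank may be $r$ while some $\alpha$ with at least two nonzero entries has inner product $\pm1$ with every row. Such an $\alpha$ equals $M^{-1}\mathbf1$ for a nonsingular sign matrix $M$, so there are at most $2^{r^2}$ candidates. Each row rejects a fixed candidate with probability at least $\eta^2$. Indeed, if two nonzero entries lie outside position $k$, varying their signs produces at least three different inner products. Otherwise the support is $\{k,l\}$, and $|\alpha_k+\alpha_l|\ne|\alpha_k-\alpha_l|$. The total probability is at most $2^{r^2}(1-\eta^2)^m$.

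For large $n$, we have $\eta^2m\ge n^{0.15}/65$ and $r^2\le n^{0.1}$. The three bounds, summed over the gaps, are below $\exp(-n^{0.14})$. Central choices of $(z_l)_{l\ne k}$ have measure at least $3/4$. Fubini's theorem, Markov's inequality and a union bound over $k$ prove item 3.

For item 4, use the $\varepsilon$-net theorem [15]. It states that, if a suitably measurable class has at most $\Pi(p)$ traces on $p$ points, a sample of size $p\ge8/\eta$ misses some member of probability at least $\eta$ with probability at most $2\Pi(2p)2^{-\eta p/2}$.

Our class is semialgebraic and has $\Pi(p)\le(p+1)^{4r}$. To see this, cover the space of parameters $(a,b)$ by $(p+1)^{2r}$ boxes on which all $p$ distance differences are affine. Within a box, the set of vanishing differences is determined by at most $2r$ of them.

Apply the theorem to $2r+1$ disjoint batches of $p=\lfloor m/(2r+1)\rfloor$ core points. Since $\eta p=\Omega(n^{0.15})$ and $r\ln p=O(n^{0.05}\ln n)$, every batch meets every required set with probability $1-o(1)$. □

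**Theorem 3** (Identification of offset, axes and coordinates). *Let $x_1,\dots,x_n$ be independent samples from a product of $r\le n^{1/20}$ atomless distributions on $\mathbb R$. With probability tending to one as $n\to\infty$, uniformly in $r$ and the distributions, the following holds. Whenever a configuration $y$ in $\mathbb R^r$ satisfies $d_y=d_x+cE$, we have $c=0$, and $y$ is obtained from $x$ by a translation, a permutation of axes and reflections of axes.*

*Proof.* **The sampling event.** Condition on a core satisfying Proposition 5. For each cell define a linear subspace of $\mathbb R^D$:

$$K_C=\Big\{\big((f_i)_{i\in Z},c\big):\ \text{some }v\in\mathbb R^r\text{ satisfies }\sum_kS_C(i,k)(v_k-f_{ik})=c\ \text{ for all }i\in Z\Big\}.$$

Every intersection $K$ of these subspaces is an intersection of at most $D$ of them. There are therefore at most $(m^r+1)^D=\exp(O(n^{0.35}\ln n))$ such intersections. Let $W_K$ be the union of the regular cells with $K\not\subseteq K_C$.

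A fixed set of probability at least $g/4$ has expected non-core count at least $n^{0.44}$ for large $n$, whereas $D=O(n^{0.3})$. Chernoff's inequality and a union bound give both of the following with probability $1-o(1)$.

- **(a)** For every gap, more than $D$ non-core points lie in regular cells using that gap. These cells have total probability at least $g/2$, by items 2 and 3.
- **(b)** Every $W_K$ of probability at least $g/4$ contains more than $D$ non-core points.

Almost surely, all $nr$ coordinates are linearly independent over $\mathbb Q$.

Call a value *remote* if it lies in an outermost interval of probability $n^{-3/4}$ on its axis. With probability $1-o(1)$, we also have the following.

- **(c)** Some stimulus is central on every axis. Each of the $2r$ tails contains a remote stimulus that is central on all other axes. No stimulus is remote on two axes.

The three failure probabilities in (c) are at most $4^{-n}$, $2r\exp(-\frac34n^{1/4})$ and $4r^2n^{-1/2}$.

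Fix a sample with all these properties, and let $d_y=d_x+cE$. The rest of the proof is deterministic.

**Few stimuli are exceptional.** For $j\notin Z$, let $S_j$ and $T_j$ be the sign matrices of $x_{jk}-x_{ik}$ and $y_{jk}-y_{ik}$, with rows $i\in Z$. Count zero as positive. The distance equations read

$$(T_jy_j)_i-\sum_kT_j(i,k)y_{ik}=(S_jx_j)_i-\sum_kS_j(i,k)x_{ik}+c.\tag{3}$$

Call $j$ *exceptional* if the column space of $S_j$ is not contained in that of $T_j$. Then a rational vector $a_j$ satisfies $a_j^\top T_j=0$ and $a_j^\top S_j\ne0$. Multiplying (3) by $a_j^\top$ gives

$$a_j^\top S_jx_j+R_j(x_Z)=L_j(y_Z,c),$$

where $R_j$ and $L_j$ are rational linear forms. Each $L_j$ has $D$ variables, so any $D+1$ of them are rationally dependent. Eliminating their right sides would give a nontrivial rational relation among the coordinates of $x$. There are consequently at most $D$ exceptional labels.

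Call $j$ *useful* if it is not exceptional and $x_j$ lies in a regular cell. Then $S_j$ has rank $r$, so its column space equals that of $T_j$. By regularity, the columns of $T_j$ are a signed permutation of those of $S_j$.

**The orders on the core agree.** By (a), each gap contains a useful point. Hence every threshold cut of $x_Z$ is a threshold cut of $y_Z$. By item 1, there are $r(m-1)$ distinct such cuts. This is the largest number that $y_Z$ can have. Thus $y_Z$ has no coordinate ties and uses each of these cuts exactly once.

Consecutive initial segments on an axis of $y$ differ by one element. Item 1 forces them to come from the same axis of $x$. They all contain the same extreme point of that axis, so they give its order or the reverse.

Permute and reflect the axes of $y$ so that all orders agree on $Z$. Define $T_j$ and the exceptional labels afresh for this configuration; the bound $D$ still holds. For useful $j$, column $k$ of $T_j$ is a nontrivial cut of axis $k$. It therefore agrees up to sign with column $k$ of $S_j$. Both are positive on an initial segment, so $T_j=S_j$.

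**The offset vanishes.** Put $f=y-x$. Let $K$ be the intersection of the subspaces $K_C$ over cells containing useful points. Equation (3) shows that $(f_Z,c)\in K$. Every non-core point in $W_K$ is exceptional, so (b) gives $\mu(W_K)<g/4$.

Fix $k$. Some entirely regular $k$-line avoids $W_K$, since otherwise items 2 and 3 would give $\mu(W_K)\ge g/2$. Every cell on that line has a unique vector $v$ satisfying

$$\sum_lS_C(i,l)(v_l-f_{il})=c\qquad(i\in Z).$$

The matrices of adjacent cells differ in one entry $(i,k)$. Their other rows have rank $r$, so the two cells have the same $v$. Subtracting their equations for row $i$ gives $f_{ik}=v_k$.

Moving along the line shows that $f_{ik}$ is constant over all core points other than the two extremes of axis $k$. Translate $y$ to make these constants zero. Then $y_i=x_i$ for all but at most $2r$ core points. The distance between any two of these fixed points gives $c=0$.

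**Every coordinate is fixed.** For any stimulus $j$, the function

$$\psi(z)=\|z-y_j\|_1-\|z-x_j\|_1$$

vanishes at all but at most $2r$ core points. Item 4 gives $\mu\{\psi\ne0\}<\eta$.

Suppose that $x_{jk}\ne y_{jk}$ and that the closed interval between them contains a central value $t$. The $k$th summand of $\psi$ is monotone, and its values to the left of $t$ all differ from its values to the right. With the other coordinates fixed, $\psi$ can therefore vanish on at most one side of $t$. This gives $\mu\{\psi\ne0\}\ge\eta$, a contradiction.

Thus central coordinates are fixed, and every other coordinate stays in its tail. Let $e_{jk}$ be its displacement in the outward direction, with $e_{jk}=0$ for central coordinates. The distance to the wholly central stimulus in (c) gives

$$\sum_ke_{jk}=0.\tag{4}$$

In particular, the $2r$ remote stimuli supplied by (c) are fixed.

If $x_{jk}$ lies in a tail and is not remote, one of these stimuli lies farther out on axis $k$, by some $h>0$. Its distance to $j$ gives

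$$|h-e_{jk}|-h+\sum_{l\ne k}e_{jl}=0.$$

By (4), this says $|h-e_{jk}|=h+e_{jk}$, so $e_{jk}=0$. At most one coordinate of $j$ is remote, and (4) fixes that coordinate too. Hence $y=x$. □

### Interpretation and limits

Some polynomial growth is necessary. If one stimulus is extreme on two axes, it can move slightly outward on one and inward on the other without changing any distance. For independent attributes, the probability that all $2r$ extremes are distinct is at most $\exp(-2r(r-1)/n)$. The conclusion of Theorem 3 therefore requires $n/r^2\to\infty$. Whether that condition suffices remains open.

The results separate two steps that coincide in Euclidean geometry: reaching the boundary of the embeddable distances, and being unique within a dimension cap. Both take $r+2$ Euclidean stimuli. In city-block geometry their worst-case thresholds are doubly exponential and at most factorial, respectively.

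For an experiment, a justified cap is thus only part of the case for identification. The arrangement of the stimuli also matters. With an arbitrary arrangement, Proposition 4 bounds the unresolved offset. With independently sampled attributes in the range of Theorem 3, exact choice probabilities typically determine the attribute scales themselves. Naming those attributes still requires separate evidence.

## References and source scope

[**1**] Architect X13 (2026). *Qualia-Space Models: Identifiable geometries of reported distinctions.* Frontier Research Collection FR-15, version 2.0.

Scope: The starting point; offset ambiguity and Euclidean identification under a rank cap.

[**2**] Torgerson, W. S. (1952). Multidimensional scaling: I. Theory and method. *Psychometrika* 17, 401–419.

Scope: Origin of the additive constant problem.

[**3**] Attneave, F. (1950). Dimensions of similarity. *American Journal of Psychology* 63, 516–556.

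Scope: City-block models of judgment.

[**4**] Shepard, R. N. (1987). Toward a universal law of generalization for psychological science. *Science* 237, 1317–1323.

Scope: Exponential generalization and separable attributes.

[**5**] Lingoes, J. C. (1971). Some boundary conditions for a monotone analysis of symmetric matrices. *Psychometrika* 36, 195–203.

Scope: The eigenvalue shift for squared distances.

[**6**] Cailliez, F. (1983). The analytical solution of the additive constant problem. *Psychometrika* 48, 305–308.

Scope: Unsquared Euclidean distances.

[**7**] Jain, L., Jamieson, K., and Nowak, R. (2016). Finite sample prediction and recovery bounds for ordinal embedding. arXiv:1606.07081.

Scope: Theorem 4 recovers a low-dimensional Euclidean distance matrix from its centered part.

[**8**] Alon, N., and Pudlák, P. (2003). Equilateral sets in $l_p^n$. *Geometric and Functional Analysis* 13, 467–482.

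Scope: The equilateral special case and the method adapted in Proposition 4.

[**9**] Golovanov, A., Kupavskii, A., and Sagdeev, A. (2022). Odd-distance and right-equidistant sets in the maximum and Manhattan metrics. arXiv:2202.03743.

Scope: The odd-distance problem and the parity idea. Their city-block bounds are described from memory and are not used in a proof.

[**10**] Kruskal, J. B. (1953). Monotonic subsequences. *Proceedings of the American Mathematical Society* 4, 264–274.

Scope: De Bruijn's bound; the case needed here is reproved.

[**11**] Lindström, B. (1965). On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* 8, 477–490.

Scope: Precedent for triangular constructions indexed by subsets.

[**12**] McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica* 21, 608–610.

Scope: Pairs of orders that isolate one comparison.

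[**13**] Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A* 47, 124–133.

Scope: Precedent for regular cells; the required estimate is proved here.

[**14**] Deza, M., and Laurent, M. (1997). *Geometry of Cuts and Metrics.* Springer.

Scope: Background on the cut cone.

[**15**] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 929–965.

Scope: The form of the Haussler–Welzl $\varepsilon$-net theorem stated in Proposition 5.
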